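# Sketch size in screen-and-clean regression: a degrees-of-freedom threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The cleaning stage of screen-and-clean regression solves a constrained least squares problem by Newton-type steps on a sketch of the design. Existing analyses size the sketch by the Gaussian width of a tangent cone, placed either at the true coefficients or at the minimizer. We show that the governing quantity is instead the degrees of freedom, $\mathrm{df}$, of the estimator. Consider any fixed design, any closed convex constraint that the true mean satisfies, and i.i.d. Gaussian noise. One Gaussian sketch with $(1+\epsilon)\,\mathrm{df}$ rows makes the damped iteration converge linearly to the exact least squares fit, at a rate depending only on $\epsilon$. For polytopes such as the $\ell_1$ ball, the iteration with basic subproblem solutions does not converge with $(1-\epsilon)\,\mathrm{df}$ rows. Both statements fail with probability exponentially small in $\epsilon^2\mathrm{df}$. No restricted eigenvalue condition is needed. Up to a constant factor, the upper bound also holds after sure screening on a randomized response.

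## 1 Introduction

Yang, Mahoney, Saunders and Sun [23] proposed a two-stage method for sparse regression when the features are spread across machines. A screening stage discards most features. In a cleaning stage, the machines send an $n$-row sketch of the remaining columns to a central machine, which uses it as an approximate Hessian. The sketch dominates their communication bound, so it matters how small $n$ can be.

We work with the linear model
$$y=X\beta^*+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_N),\qquad \beta^*\in\mathcal B, \tag{1}$$
where $X\in\mathbb R^{N\times d}$ is fixed, $\sigma>0$, and $\mathcal B$ is a convex set whose image $C=X\mathcal B$ is closed. Taking $\mathcal B$ to be the unit $\ell_1$ ball gives the lasso. Let $\hat\beta$ minimize $\|y-X\beta\|$ over $\mathcal B$. The fit $\hat\mu=X\hat\beta$ is the projection $\Pi_C(y)$. Write $\mu^*=X\beta^*$.

Two sufficient sketch sizes are known. The analysis in [23] uses the squared width of the tangent cone $K^*$ of $C$ at $\mu^*$, and proves convergence up to a statistical tolerance. Pilanci and Wainwright [16] use the cone $\hat K$ at $\hat\mu$, and prove convergence to $\hat\mu$ itself. The authors of [23] note this difference, which raises a question: *which cone determines whether the iteration converges?*

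In general neither does. The relevant quantities are the observed and expected degrees of freedom [18],
$$\widehat{\mathrm{df}}=\operatorname{div}\Pi_C(y),\qquad \mathrm{df}=\mathbb E\,\widehat{\mathrm{df}}.$$
If $C$ is a polytope, then almost surely $\widehat{\mathrm{df}}$ is the dimension of the smallest face containing $\hat\mu$ [8, 13, 20]. For the lasso with columns in general position and an active constraint, this is $\|\hat\beta\|_0-1$. Our main findings, under model (1), are:

- **A sharp threshold.** With damping, $(1+\epsilon)\,\mathrm{df}$ Gaussian rows give global linear convergence to $\hat\mu$ with high probability. For polytopes and basic subproblem solutions, $(1-\epsilon)\,\mathrm{df}$ rows do not. So the lasso needs about one row per nonzero coefficient, however ill-conditioned the design.
- **No tolerance.** The undamped iteration contracts by a factor $O(\sqrt{(\mathrm{df}+1)/n})$ per step, to arbitrary precision. Up to constants, this never needs more rows than either cone bound. On an ellipsoid, both cones call for order $N$ rows while $O(N^{1/3})$ suffice.
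- **A geometric description of $\mathrm{df}$.** For every closed convex $C\ni\mu^*$, the feasible directions at $\hat\mu$, normalized by excess loss, have Gaussian width $\sqrt{\mathrm{df}}$ up to a dimension-free sub-Gaussian error.

**Related work.** The cleaning iteration is the iterative Hessian sketch of [16], and our undamped contraction argument adapts theirs. For ridge regression, an effective dimension that equals $\mathrm{df}$ is known to be a sufficient sketch size up to constants; see [9] and the recent [12]. Lacotte, Wang and Pilanci [10] extend this to smooth, strongly convex regularizers. Those results rely on smoothness and do not cover hard constraints. For first-order methods, linear convergence down to the noise level is proved in [1, 14].

Chatterjee [4] describes the error of $\hat\mu$ through localized widths around $\mu^*$, and Pathak and Zhivotovskiy [15] relate the width of a fixed convex set to metric projections. Our set is random, is centered at $\hat\mu$, and involves all scales at once. Concentration of face dimensions is known for cones with apex at the mean [2], and Bellec and Zhang [3] bound the variance of $\widehat{\mathrm{df}}$ in general. Our proof uses the Maurey–Pisier rotation [17] and Gaussian change of variables for monotone shifts [21]. The new step combines them with a maximal inequality.

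## 2 The cleaning iteration

Let $S\in\mathbb R^{n\times N}$. A *Gaussian sketch* has i.i.d. $\mathcal N(0,1/n)$ entries and is independent of the data.

---
**Algorithm 1** Cleaning stage with step size $\eta\in(0,1]$

1. The machines send their columns of $SX$ to the central machine, which picks $\beta_0\in\mathcal B$.
2. For $t=0,1,\dots$, the cluster computes $X^T(y-X\beta_t)$, and the central machine sets
$$\tilde\beta_t\in\arg\min_{\beta\in\mathcal B}\ \tfrac12\|SX(\beta-\beta_t)\|^2-\langle y-X\beta_t,\,X(\beta-\beta_t)\rangle,\tag{2}$$
$$\beta_{t+1}=\beta_t+\eta(\tilde\beta_t-\beta_t).$$
---

For $\eta=1$ this is the update of [23], except that one sketch is reused. With $m$ machines, step 1 sends $nd$ numbers. Each iteration takes a constant number of rounds and sends $O(mN+d)$ numbers.

Let $V=C-\hat\mu$ and $b(v)=\langle\hat\mu-y,v\rangle$. The linear function $b$ is nonnegative on $V$. For $v\in V$, define $e(v)\ge0$ by
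$$e(v)^2=\|y-\hat\mu-v\|^2-\|y-\hat\mu\|^2=\|v\|^2+2b(v).$$
We measure progress by $e_t=e(X\beta_t-\hat\mu)$, which bounds $\|X(\beta_t-\hat\beta)\|$. The central object is
$$U=\{0\}\cup\{v/e(v):v\in V,\ v\ne0\},$$
a subset of the unit ball. The cone analysis of [16] normalizes by $\|v\|$ instead. It therefore gives full weight to directions that the linear term $b$ already rules out.

## 3 Theoretical properties of the cleaning iteration

Throughout, $c$ is an absolute constant that may change between occurrences, and $u\ge1$. The Gaussian width of a set $A$ is $w(A)=\mathbb E_g\sup_{x\in A}\langle g,x\rangle$, where $g\sim\mathcal N(0,I_N)$ is independent of everything else. Proofs are in the appendix.

**Theorem 3.1.** *Assume (1), and let $\Omega=\sup_{x\in U}\langle g,x\rangle$. Each of*
$$\Omega,\qquad w(U),\qquad \widehat{\mathrm{df}}^{\,1/2}$$
*lies within $c\sqrt u$ of $\sqrt{\mathrm{df}}$ with probability at least $1-e^{-u}$.*

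The quantity $\widehat{\mathrm{df}}$ is infinitesimal, whereas $U$ records all of $C$. The agreement between them is an effect of the noise. If $y=\mu^*$ is a vertex of a polytope, the face has dimension zero, but $w(U)$ is the width of the whole tangent cone.

We impose one condition on the sketch.

**Condition 3.2.** *The distortion $\big|\|Sx\|-\|x\|\big|$ is at most $\rho$ on $U$, and at most $2\rho$ on $U+U$ and $U-U$.*

**Lemma 3.3** (after Gordon [7]). *Given $U$, a Gaussian sketch satisfies Condition 3.2 with $\rho=(w(U)+c\sqrt u)/\sqrt n$ with probability at least $1-e^{-u}$.*

Our main convergence result follows.

**Theorem 3.4.** *Under Condition 3.2 with $\rho<1$, problem (2) has a solution. For every $\beta_0$, every choice of solutions and every $t$:*

*(a) if $\rho<1/12$ and $\eta=1$, then $e_{t+1}\le12\rho\,e_t$;*

*(b) if $\eta\le(1-\rho)^2/441$, then $e_{t+1}^2\le(1-\eta/32)\,e_t^2$.*

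*Under (1), a Gaussian sketch satisfies the condition with probability at least $1-e^{-u}$ for*
$$\rho=\frac{\sqrt{\mathrm{df}}+c\sqrt u}{\sqrt n}.$$

We have not optimized the numerical constants. If a fresh sketch is drawn in each of $T$ iterations, as in [23], replace $u$ by $u+\log T$. For isotropic sub-Gaussian rows, the deviation inequality of [11] can replace Lemma 3.3. It multiplies $\rho$ by a factor depending only on the sub-Gaussian norm.

We turn to necessity. A solution of (2) is *basic* if it is an extreme point of the solution set. A unique solution is always basic.

**Theorem 3.5.** *Assume (1).*

*(a) Let $\mathcal B$ be a polytope. Almost surely, if $n<\widehat{\mathrm{df}}$ and the $\tilde\beta_t$ are basic, then $X\beta_t$ does not converge to $\hat\mu$. This holds for every start, every $\eta\in(0,1]$, and every sequence of $n$-row sketches, even data-dependent ones.*

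*(b) Let $\mathcal B$ be arbitrary, $S$ a Gaussian sketch, and $\eta=1$. With probability at least $1-e^{-u}$, the following holds for all $q\in[0,1)$. If from every start some solution of (2) gives $e_1\le q\,e_0$, then*
$$\sqrt n\ \ge\ \frac{1-q}{1+q}\big(\sqrt{\mathrm{df}}-c\sqrt u\big).$$

Part (b) shows that $\mathrm{df}$ is the right order for uniform contraction on every convex set. Part (a) locates the threshold exactly for polytopes.

**Corollary 3.6.** *Assume (1), and let $S$ be a Gaussian sketch and $\epsilon\in(0,1)$. Each statement below holds with probability at least $1-3\exp(-\epsilon^2\mathrm{df}/c)$.*

1. *If $n\ge(1+\epsilon)\,\mathrm{df}$, then Algorithm 1 with a step size $\eta$ of order $\epsilon^2$ gives $e_t\le\exp(-\epsilon^2t/c)\,e_0$ for all $t$.*
2. *If $n\le(1-\epsilon)\,\mathrm{df}$, $\mathcal B$ is a polytope, and basic solutions are used, then $X\beta_t\not\to\hat\mu$ for every step size.*

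**The effect of screening.** So far the columns were fixed. This covers screening on a separate sample, as in [22]. To clean on the full sample, we borrow the idea of randomized selection [19] and screen on
$$y^\dagger=y+\sigma\xi^\dagger,$$
where $\xi^\dagger$ is an independent standard Gaussian vector. This requires knowing $\sigma$, but needs no communication if the machines share a seed. The vector $y^\dagger$ follows the same linear model with twice the noise variance, so sure screening results such as [5] apply to it.

**Theorem 3.7.** *Assume (1). Let $C_1$ be chosen as a function of $y^\dagger$ from a finite family of nonempty closed convex subsets of $C$. Define $U_1$ from $(y,C_1)$ as $U$ was defined from $(y,C)$. With probability at least $1-e^{-u}$, either $\mu^*\notin C_1$ or*
$$w(U_1)^2\le c(\mathrm{df}+u),$$
*where $\mathrm{df}$ belongs to the unscreened problem.*

**Tradeoffs depending on sketch size.** Lemma 3.3 and the deterministic part of Theorem 3.4 apply to any closed convex set. Combining them with Theorem 3.7 gives a guarantee for the two-stage method.

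**Corollary 3.8.** *Assume (1) with $\mathcal B$ the unit $\ell_1$ ball. Suppose a rule applied to $y^\dagger$ keeps at most $N$ features, and keeps the support of $\beta^*$ with probability at least $1-\pi$. Run Algorithm 1 on those features with $\eta=1$ and a Gaussian sketch with $n>c(\mathrm{df}+u)$ rows. With probability at least $1-\pi-e^{-u}$, for all $T$, the error relative to the exact screened lasso satisfies*
$$e_T\le\Big(\frac{c(\mathrm{df}+u)}{n}\Big)^{T/2}e_0.$$
*The first $T$ iterations, including the sketch, send $O(nN+TmN)$ numbers.*

Thus relative accuracy $\delta$ costs $O(N(\mathrm{df}+u)+mN\log(1/\delta))$ numbers. The cost of the sketch does not grow with the accuracy.

## 4 Comparison with the cone bounds

Write $\mathcal W(K)$ for the width of the intersection of a cone $K$ with the unit ball. Since $U\subset\hat K$, we always have $w(U)\le\mathcal W(\hat K)$. The next result covers the other cone and evaluates $\mathrm{df}$ for the lasso.

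**Proposition 4.1.** *Under (1), $\mathrm{df}\le\mathcal W(K^*)^2+1$. For the lasso with column norms at most $\sqrt N$,*
$$\mathrm{df}\le\sqrt{2N\log(2d)}\,/\sigma.$$
*Suppose also that $\|\beta^*\|_1=1$, that $\beta^*$ has support $A$ of size $s$, and that $\|Xh\|^2\ge\alpha N\|h\|^2$ whenever $\|h_{A^c}\|_1\le\|h_A\|_1$. Then $\mathrm{df}\le c\,s\log(2d)/\alpha$.*

So, up to a constant, the sketch size that [23] uses to reach the statistical tolerance already gives exact convergence. Three examples show that the gain over the cones can be strict.

**Orthogonal lasso.** Let $X=\sqrt NI$, let $\|\beta^*\|_1=1$, and let $\sigma\to0$. Then $\mathrm{df}$ tends to the statistical dimension of $K^*$, which has order $s\log(ed/s)$ [2]. The lasso has about $\mathrm{df}$ nonzero coefficients, so $\mathcal W(\hat K)^2$ typically has order $\mathrm{df}\log(ed/\mathrm{df})$. The bound of [16] loses this logarithm.

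**Lasso with a loose radius.** If $\|\beta^*\|_1<1$ and $X$ has rank $N$, then $K^*=\mathbb R^N$. Yet with normalized columns and $\sigma=1$, a sketch with $O(\sqrt{N\log(2d)})$ rows suffices on every such design.

**An ellipsoid.** Let $C=\{\mu:\sum_jj^2\mu_j^2\le N\}$ and $\sigma=1$. Every tangent cone contains a half-space, so both cone bounds have order $N$. In contrast, $\mathrm{df}\le cN^{1/3}$ (Appendix D).

## 5 Conclusion and discussion

Under Gaussian noise, the sketch size needed by the cleaning iteration is set by the degrees of freedom of the estimator. For polytopes and the damped iteration, the threshold is sharp to first order.

The lower bounds concern this iteration, not all distributed algorithms. We have not treated non-Gaussian noise or the penalized form of (2). For screening we obtain only a constant-factor bound, and screening on the unrandomized response, as done in [23], remains open.

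## A Proof of Theorem 3.1

Translating and rescaling change neither $U$ nor $\widehat{\mathrm{df}}$. So assume $\mu^*=0\in C$ and $\sigma=1$. Below, $\|\cdot\|_p$ applied to a random variable is its $L^p$ norm, with $p\ge2$. Define
$$\phi(y)=\max_{\mu\in C}\big\{\langle y,\mu\rangle-\tfrac12\|\mu\|^2\big\},\qquad P=\Pi_C,\qquad Q(y)=\langle y,P(y)\rangle.$$
The function $\phi$ is convex with gradient $P$. The Jacobian $J=\nabla P$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$. By Stein's identity, $\mathbb EQ=\mathbb E\operatorname{tr}J=\mathrm{df}$. Let
$$H(z)=\phi(y+z)-\phi(y)-\langle P(y),z\rangle.$$

**Lemma A.1.**

1. $\|P\|^2\le Q$ *and* $\tfrac12\|P\|^2\le\phi\le Q$.
2. $\phi(\lambda y)\le\phi(y)+\frac{\lambda^2-1}{2}Q(y)$ *for* $\lambda\ge0$.
3. $\|\nabla Q\|\le2\sqrt Q$ *almost everywhere, so $\sqrt Q$ is 1-Lipschitz.*
4. $\Omega^2=\sup_{\tau>0}2H(\tau g)/\tau^2$.

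*Proof.* Put $\ell=\langle y-P,P\rangle$. Every $\mu\in C$ satisfies $\langle y-P,\mu\rangle\le\ell$, so $\ell\ge0$. Part 1 follows from $Q=\ell+\|P\|^2$ and $\phi=\ell+\frac12\|P\|^2$.

For $\mu\in C$,
$$\lambda\langle y,\mu\rangle-\tfrac12\|\mu\|^2\le\lambda\ell+\lambda\langle P,\mu\rangle-\tfrac12\|\mu\|^2\le\lambda\ell+\tfrac{\lambda^2}2\|P\|^2.$$
Since $\lambda-1\le(\lambda^2-1)/2$, part 2 follows.

The projection is constant along the ray from $P(y)$ through $y$, so $J(y-P)=0$. Hence $\nabla Q=P+Jy=P+JP$, which gives part 3.

Substituting $\mu=\hat\mu+v$ gives $H(z)=\sup_{v\in V}\{\langle z,v\rangle-e(v)^2/2\}$. For $v\ne0$,
$$\sup_{\tau>0}\Big\{\frac{2\langle g,v\rangle}{\tau}-\frac{e(v)^2}{\tau^2}\Big\}=\frac{\langle g,v\rangle_+^2}{e(v)^2}.$$
Exchanging the two suprema proves part 4. ∎

Set $m_p=\sqrt{p\,\mathrm{df}}+p$. Gaussian concentration and part 3 give
$$\|\sqrt Q-\sqrt{\mathrm{df}}\|_p\le c\sqrt p,\qquad \|Q-\mathrm{df}\|_p\le c\,m_p.\tag{3}$$

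We state the next two lemmas in a form that also serves for Theorem 3.7. Let $\zeta,g$ be independent standard Gaussian vectors. Let a vector $a$ and a closed convex set $C_1$ be jointly independent of $(\zeta,g)$. Let $\phi_1$ be defined from $C_1$ as above. Write $P_1,J_1$ for the projection onto $C_1$ and its Jacobian, both evaluated at $a+\zeta$. Put
$$k=\operatorname{tr}J_1,\qquad W=\langle\zeta,P_1\rangle,\qquad M=\max(|W|,\|P_1\|^2),\qquad R=g^TJ_1g-W.$$

**Lemma A.2.** $\|k-W\|_p+\|R\|_p\le c\big(\sqrt{p\|M\|_p}+p\big)$.

*Proof.* Condition on $(a,C_1)$. For $|t|\le1$, let $\lambda=e^t-1>-1$. The map $\zeta\mapsto\zeta+\lambda P_1$ is Lipschitz and strongly monotone, hence injective. Changing variables gives
$$\mathbb E\Big[\det(I+\lambda J_1)\exp\big(-\lambda W-\tfrac{\lambda^2}2\|P_1\|^2\big)\Big]\le1.$$
By concavity, $\log(1+\lambda x)\ge tx$ on $[0,1]$, so the determinant is at least $e^{tk}$. Thus
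$$Y_t=tk-\lambda W-\tfrac{\lambda^2}2\|P_1\|^2$$
satisfies $\mathbb Ee^{Y_t}\le1$, also unconditionally. It follows that $\|(Y_t)_+\|_p\le p$.

Moreover $|Y_t-t(k-W)|\le3t^2M$. Using both $t$ and $-t$, for $0<t\le1$ we get
$$\|k-W\|_p\le2p/t+3t\|M\|_p.$$
Taking $t=\min(1,\sqrt{p/\|M\|_p})$ bounds the first term of the lemma. It also gives $\|k\|_p\le c(\|M\|_p+p)$.

Given $J_1$, the variable $g^TJ_1g-k$ is a centered weighted chi-square, with weights in $[0,1]$ that sum to $k$. Its conditional $L^p$ norm is therefore at most $c(\sqrt{pk}+p)$. Averaging over $J_1$ bounds $\|R\|_p$. ∎

Now rotate the pair $(\zeta,g)$:
$$\zeta_\theta=\zeta\cos\theta+g\sin\theta,\qquad g_\theta=g\cos\theta-\zeta\sin\theta,\qquad\psi(\theta)=\phi_1(a+\zeta_\theta).$$
For each $\theta$, the pair $(\zeta_\theta,g_\theta)$ has the same law as $(\zeta,g)$.

**Lemma A.3.** *There is $R^*\ge0$ with $\|R^*\|_p\le c\|R\|_p$ such that, almost surely, for all $\theta\in[0,\pi/2]$,*
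$$\psi(\theta)-\psi(0)-\theta\langle P_1,g\rangle\le\tfrac{\theta^2}2R^*.$$

*Proof.* The derivative $\psi'(\theta)=\langle\Pi_{C_1}(a+\zeta_\theta),g_\theta\rangle$ is Lipschitz in $\theta$. By Fubini's theorem, almost surely the projection is differentiable at $a+\zeta_\theta$ for almost every $\theta$. At those points $\psi''(\theta)=R_\theta$, the value of $R$ at the rotated pair. Define
$$R^*=\sup_{0<\theta\le\pi/2}\frac1\theta\int_0^\theta|R_s|\,ds.$$
Integrating $\psi''$ twice gives the inequality.

Let $R^*_t$ be the value of $R^*$ at $(\zeta_t,g_t)$. As a function of $t$, it is a one-sided Hardy–Littlewood maximal function of $t\mapsto R_t$ on the circle. The maximal inequality gives
$$\int_0^{2\pi}(R_t^*)^p\,dt\le c^p\int_0^{2\pi}|R_t|^p\,dt,$$
with $c$ uniform over $p\ge2$. Take expectations and use rotation invariance. ∎

*Proof of Theorem 3.1.* Use the lemmas with $a=0$, $\zeta=y$ and $C_1=C$, so that $W=M=Q$. By (3) and Lemma A.2, the $L^p$ norms of $\widehat{\mathrm{df}}-Q$, $R$ and $R^*$ are at most $c\,m_p$.

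Given $\tau>0$, let $\theta=\arctan\tau$. Then $y+\tau g=\sqrt{1+\tau^2}\,y_\theta$. Lemmas A.1(2) and A.3 give
$$H(\tau g)\le\tfrac{\theta^2}2R^*+(\tau-\theta)|\langle P,g\rangle|+\tfrac{\tau^2}2Q(y_\theta).$$
We have $0\le\tau-\theta\le\tau^2/4$. Bounding $Q(y_\theta)-Q(y)$ by the integral of its derivative, and applying Lemma A.1(4), yields
$$\Omega^2\le Q(y)+R^*+\tfrac12|\langle P,g\rangle|+\int_0^{\pi/2}|\langle\nabla Q(y_s),g_s\rangle|\,ds.$$
Since $g_s$ is independent of $y_s$, Lemma A.1 bounds the $L^p$ norms of the last two terms by $c\sqrt p\,\|\sqrt Q\|_p\le c\,m_p$.

For the reverse bound, let $\tau\to0$ in Lemma A.1(4). This gives $\Omega^2\ge g^TJg=Q+R$.

Hence $Z=\Omega^2$ and $Z=\widehat{\mathrm{df}}$ both satisfy $\|Z-\mathrm{df}\|_p\le c\,m_p$. Now
$$|\sqrt Z-\sqrt{\mathrm{df}}|\le\min\big\{|Z-\mathrm{df}|/\sqrt{\mathrm{df}},\ |Z-\mathrm{df}|^{1/2}\big\}.$$
Use the first bound when $p\le\mathrm{df}$ and the second otherwise, to get $\|\sqrt Z-\sqrt{\mathrm{df}}\|_p\le c\sqrt p$. By Jensen's inequality, the same bound holds for $w(U)=\mathbb E_g\Omega$. Markov's inequality with $p=2u$ completes the proof. ∎

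## B Convergence and its converse

**Proof of Lemma 3.3.** Let $G=\sqrt nS$, and let $A$ lie in the ball of radius $r$ about the origin. Let $\gamma\in\mathbb R$ and $g'\in\mathbb R^n$ be standard Gaussian. For $x\in A$ and unit $z\in\mathbb R^n$, compare the processes
$$\langle z,Gx\rangle+\gamma\|x\|\qquad\text{and}\qquad\|x\|\langle g',z\rangle+\langle g,x\rangle.$$
Their covariances differ by $(1-\langle z,z'\rangle)(\|x\|\|x'\|-\langle x,x'\rangle)$. This is nonnegative, and vanishes when $x=x'$. Apply the Slepian and Gordon inequalities [7] with the deterministic shift $-\sqrt n\|x\|$, and remove $\gamma$ by Jensen's inequality. For each sign,
$$\mathbb E\sup_{x\in A}\pm\big(\|Gx\|-\sqrt n\|x\|\big)\le w(A)+r\,\mathbb E\big|\|g'\|-\sqrt n\big|\le w(A)+r.$$
Each supremum is $r$-Lipschitz in $G$. Apply Gaussian concentration to $U$ with $r=1$, and to $U\pm U$ with $r=2$ and $w(U\pm U)=2w(U)$. A union bound finishes the proof. ∎

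**Proof of Theorem 3.4.** The last assertion follows from Theorem 3.1 and Lemma 3.3.

Put $v=X\beta_t-\hat\mu$ and $r=e(v)$. Then $z=X\tilde\beta_t-\hat\mu$ minimizes
$$f(x)=\tfrac12\|S(x-v)\|^2+\langle v,x-v\rangle+b(x-v)$$
over $V$. Condition 3.2 gives $\big|\|Sx\|-\|x\|\big|\le\rho\,e(x)$ on $V$. By the triangle inequality in $\mathbb R^2$, it follows that $\|Sx\|^2+2b(x)\ge(1-\rho)^2e(x)^2$. So $f$ is coercive on $V$, and a minimizer exists.

First-order optimality of $z$, tested against $0$ and against $v$, gives
$$\|Sz\|^2+b(z)\le\langle Sv,Sz\rangle-\langle v,z\rangle,\tag{4}$$
$$\|S(z-v)\|^2\le\Delta:=\langle v,v-z\rangle+b(v)-b(z).\tag{5}$$
Expanding the square also gives
$$e(v+\eta(z-v))^2=r^2-2\eta\Delta+\eta^2\|z-v\|^2.\tag{6}$$

(a) For $x,x'\in U$, polarization and Condition 3.2 give
$$|\langle Sx,Sx'\rangle-\langle x,x'\rangle|\le\rho\big(\|x+x'\|+\|x-x'\|\big)+2\rho^2\le2\sqrt2\rho+2\rho^2\le3\rho.$$
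So the right side of (4) is at most $3\rho\,r\,e(z)$. The left side is at least
$$\|z\|^2+b(z)-3\rho\,e(z)^2\ge(\tfrac12-3\rho)\,e(z)^2\ge e(z)^2/4.$$
Hence $e(z)\le12\rho r$.

(b) We have $\|Sv\|\le2r$ and $\|v\|^2+b(v)\ge r^2/2$. Therefore
$$-\Delta\le f(z)\le f(\tfrac78v)\le\frac{4r^2}{128}-\frac{r^2}{16}=-\frac{r^2}{32}.$$
Since $\Delta\ge0$, its definition gives $b(z)\le r^2+r\|z\|$. Hence $e(z)\le\|z\|+\sqrt2r$. Together with (5), this gives
$$\|z\|-\rho(\|z\|+\sqrt2r)\le\|Sz\|\le\sqrt\Delta+(1+\rho)r.$$
Using $r^2\le32\Delta$, we obtain
$$(1-\rho)\|z-v\|\le\sqrt\Delta+(2+\sqrt2)r\le21\sqrt\Delta.$$
For $\eta\le(1-\rho)^2/441$, the right side of (6) is at most $r^2-\eta\Delta\le(1-\eta/32)r^2$. ∎

**Proof of Theorem 3.5.** (a) Let $\mathcal B_n$ be the union of the faces of $\mathcal B$ of dimension at most $n$. Suppose a solution of (2) lies in the relative interior of a face of larger dimension. Some nonzero direction along that face is annihilated by $SX$. The objective is affine in that direction, and so constant by optimality. The solution is then not basic. Thus every $\tilde\beta_t$ lies in $\mathcal B_n$.

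The set $X\mathcal B_n$ is a finite union of polytopes of dimension at most $n$. For each face $F$ of $C$ with $\dim F>n$, the projection of $y$ onto the affine hull of $F$ has a density there. So it almost surely avoids $X\mathcal B_n$. When $\widehat{\mathrm{df}}>n$, the fit $\hat\mu$ is one of these finitely many projections, and so has positive distance from $X\mathcal B_n$.

If $X\beta_t\to\hat\mu$, then $X\tilde\beta_t=X\beta_t+X(\beta_{t+1}-\beta_t)/\eta\to\hat\mu$, a contradiction.

(b) Suppose $e(z)\le q\,e(v)$. By (5), and (6) with $\eta=1$,
$$\|S(z-v)\|^2\le\tfrac12\big(e(v)^2+\|z-v\|^2\big)\le(1+q)^2e(v)^2.$$
Iterate from any $v\in V$. The iterates tend to $0$, and summing the increments gives $\|Sv\|\le\frac{1+q}{1-q}e(v)$. Take $g$ to be $\sqrt n$ times the first row of $S$. Then $\Omega\le\frac{1+q}{1-q}\sqrt n$, and Theorem 3.1 gives the claim. ∎

**Proof of Corollary 3.6.** Choose $u$ so that the terms $c\sqrt u$ in Theorems 3.1 and 3.4 are at most $\epsilon\sqrt{\mathrm{df}}/8$, with $u$ of order $\epsilon^2\mathrm{df}$. If $u<1$, the probability bound is vacuous. In case 1,
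$$\rho\le\frac{1+\epsilon/8}{\sqrt{1+\epsilon}}\le1-\epsilon/8,$$
and Theorem 3.4(b) applies. In case 2, $\widehat{\mathrm{df}}\ge(1-\epsilon/4)\,\mathrm{df}>n$, and Theorem 3.5(a) applies. ∎

## C Proof of Theorem 3.7

Normalize so that $\mu^*=0$ and $\sigma=\sqrt2$. Then $a=y^\dagger/2$ and $\zeta=y-a$ are independent standard Gaussian vectors, and $C_1$ is a function of $a$. Replace $C_1$ by $\{0\}$ whenever $0\notin C_1$. Then $0\le\phi_1\le\phi$.

Call a random variable *small* if its $L^p$ norm is at most $c(\mathrm{df}+p)$ for all $p\ge2$. By (3) and rescaling, $Q(y)$ is small. By Lemma A.1(2), $\phi(z)$ is then small for every $z\sim\mathcal N(0,\kappa I)$ with $\kappa\le8$.

Since $P_1\in C$, for every $z$ we have
$$\tfrac12\|P_1\|^2\le\phi_1(y)\le\phi(y),\qquad\langle z,P_1\rangle\le\phi(z)+\phi(y).$$
Thus $M$ and $|\langle P_1,g\rangle|$ are small. By Lemmas A.2 and A.3, so is $R^*$. Define $H_1$ from $\phi_1$ as $H$ was defined from $\phi$.

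*The case $\tau\le1/2$.* Choose $\theta\in(0,\pi/2]$ with $\sin\theta=2\tau$, and put $\nu=1-\cos\theta$. Then
$$\theta\le\pi\tau,\qquad\nu\le4\tau^2,\qquad2\tau g=(\zeta_\theta-\zeta)+\nu\zeta.$$
The function $H_1$ is convex and vanishes at $0$. Therefore
$$\begin{aligned}2H_1(\tau g)&\le H_1(\zeta_\theta-\zeta)+\nu H_1(\zeta)\\&=\psi(\theta)-\psi(0)-\sin\theta\,\langle P_1,g\rangle+\nu\big(\phi_1(y+\zeta)-\phi_1(y)\big)\\&\le5\tau^2\big(R^*+|\langle P_1,g\rangle|+\phi(y+\zeta)\big).\end{aligned}$$
The last line uses Lemma A.3 and $0\le\theta-\sin\theta\le\theta^2/2$.

*The case $\tau\ge1/2$.* For $\lambda\ge1$ we have $C/\lambda\subset C$, and so $\phi(\lambda z)\le\lambda^2\phi(z)$. By convexity, $\phi(y+\tau g)\le\frac12\phi(2y)+2\tau^2\phi(g)$. Hence
$$2H_1(\tau g)\le4\tau^2\big(\phi(2y)+\phi(g)+|\langle P_1,g\rangle|\big).$$

In both cases, $2H_1(\tau g)/\tau^2$ is bounded by a small variable that does not depend on $\tau$. By Lemma A.1(4), $\sup_{x\in U_1}\langle g,x\rangle^2_+$ is small. By Jensen's inequality, so is $w(U_1)^2$. Markov's inequality with $p=2u$ finishes the proof. ∎

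## D Bounds on the degrees of freedom

Let $x=(\hat\mu-\mu^*)/\sigma$, so that the normalized $Q$ equals $\langle\xi,x\rangle$. Recall that $\|x\|^2\le Q$ and $\mathbb EQ=\mathrm{df}$.

**Proof of Proposition 4.1.** Since $x\in K^*$, we have $Q\le\|\Pi_{K^*}\xi\|\sqrt Q$. The function $\|\Pi_{K^*}\xi\|$ is 1-Lipschitz with mean $\mathcal W(K^*)$, so $\mathrm{df}\le\mathcal W(K^*)^2+1$.

For the lasso,
$$\sigma\,\mathrm{df}=\mathbb E\langle\xi,X\hat\beta\rangle\le\mathbb E\|X^T\xi\|_\infty\le\sqrt{2N\log(2d)}.$$

Under the last hypothesis, $h=\hat\beta-\beta^*$ satisfies $\|h_{A^c}\|_1\le\|h_A\|_1$. Hence
$$\|h\|_1\le2\sqrt s\,\|h\|\le2\sigma\sqrt{sQ/(\alpha N)}.$$
Combining this with $\sigma Q\le\|X^T\xi\|_\infty\|h\|_1$ gives $Q\le4s\|X^T\xi\|_\infty^2/(\alpha N)$. Take expectations. ∎

**The ellipsoid.** Here $\sum_jj^2x_j^2\le4N$. Splitting the coordinates at an integer $k\ge1$ gives
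$$Q\le\Big(\sum_{j\le k}\xi_j^2\Big)^{1/2}\sqrt Q+2\sqrt N\Big(\sum_{j>k}\xi_j^2/j^2\Big)^{1/2}.$$
Therefore $\mathrm{df}\le k+4\sqrt{N/k}$. Take $k=\lceil N^{1/3}\rceil$.
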